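# ON DOMINATING ISOTONIZED AND OPTIMALLY TRIMMED ESTIMATORS OF A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## Summary

Dey and Srinivasan (*Ann. Inst. Statist. Math.*, **38**, 101–108) gave trimmed minimax estimators of a $p\times p$ covariance matrix under Stein's loss, based on $k$ degrees of freedom. These involve a trimming point $m$, a shrinkage constant $\tau$ and a damping constant $b$. We ask whether a single estimator can match the best trimming point at every value of the unknown matrix. For fixed $p\ge3$ and $0<\delta<1$, we construct one estimator which dominates all the trimmed estimators with $b\ge Ck^{2+\delta}$, even after they are isotonized with equal weights. The exponent 2 is sharp: for fixed $p\ge4$, large $k$, $b\le ck^2$ and the James–Stein value of $\tau$, no estimator matches the best trimming point. The construction rests on an explicit improvement, valid for all $k\ge p\ge2$, of any orthogonally equivariant estimator which lies between two positive multiples of the sample covariance matrix and pools close eigenvalues. Stein's isotonized estimator is one of these.

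*Key words and phrases:* Covariance matrix, Wishart distribution, Stein's loss, trimming point, isotonic regression, simultaneous domination.

## 1. Introduction

Let $S$ have the Wishart distribution $W_p(\Sigma,k)$, $k\ge p\ge2$. We estimate $\Sigma$ under the loss of James and Stein [10],

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p. \tag{1.1}$$

Write $S=O\operatorname{diag}(l_1,\dots,l_p)O^t$, with $O$ orthogonal and $l_1>\dots>l_p$, and put $y_i=\log l_i$. An orthogonally equivariant estimator has the form

$$\hat\Sigma=O\operatorname{diag}(\phi_1,\dots,\phi_p)O^t,\qquad \phi_i=l_i\psi_i(y). \tag{1.2}$$

We identify it with $\psi$ and denote its risk by $R(\psi,\Sigma)$ or $R(\psi)$.

Let $n_i=k+p+1-2i$ and $d_i=1/n_i$. The estimator $\psi=d$ is minimax (Dey and Srinivasan [5]). Using the truncation of Stein [17], Dey and Srinivasan [6] improved it to

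$$\psi^m=d+\eta^m,\qquad \eta^m=-\frac{\tau Z}{b+|Z|^2},\qquad Z_i=(\operatorname{sgn}y_i)\min\{|y_i|,|y|_{(m)}\}. \tag{1.3}$$

Here $|y|_{(m)}$ is the $m$-th smallest of the $|y_i|$, and

$$3\le m\le p,\qquad 0<\tau<\tfrac{12}{5}(m-2)d_1^2,\qquad \sqrt b>\tfrac{12}{5}(m-2)d_1. \tag{1.4}$$

These conditions imply $|\eta_i^m|\le d_1/2$. We take $\tau$ constant, as in the computations of [6].

Two further steps are suggested in [6]. One is to restore the order of the $\phi_i$ by isotonic regression. The other is to use the $m$ with the smallest risk. That $m$ depends on $\Sigma$, so the second step defines a benchmark, $\min_mR(\psi^m,\Sigma)$, and not yet an estimator. Our question is whether some estimator meets this benchmark at every $\Sigma$, with no remainder term, and whether it can still do so after the first step.

For normal means, Dey and Berger [4] chose the truncation point from the data, and George [7] combined several shrinkage estimators into one minimax estimator. Neither method guarantees the smallest of the component risks. For covariance matrices, Sheena and Takemura [15] proved that isotonic regression improves estimators which violate the order; see Tsukuma and Kubokawa [18] for a survey of the area. Isotonized estimators are not smooth, so one expects them to be inadmissible. However, we know of no published construction which improves them in every dimension.

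The situation resembles that of the positive-part James–Stein estimator. There the unbiased estimate of risk yields no improvement (Brown [3]), and Shao and Strawderman [14] found one by using a perturbation of alternating sign. We borrow that idea.

In Section 2 we improve estimators which pool close eigenvalues. The gain stays away from zero as long as two population eigenvalues have a bounded ratio, however extreme the others are. In Section 3 this gain pays for adaptation, and the benchmark is beaten when $b\ge Ck^{2+\delta}$. In Section 4 we show that, for large $k$ and $b\le ck^2$, the benchmark cannot be met. This is proved for $\tau=2(m-2)d_1^2$ when $p\ge4$, and for the value of $\tau$ used in [6] when $p$ is large. The gains which we guarantee are very small, and we claim no practical advantage for the new estimators.

## 2. Improvement of estimators which pool eigenvalues

On $\mathcal C=\{y_1>\dots>y_p\}$ define

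$$g_j=y_j-y_{j+1},\qquad g=\min_jg_j,\qquad w(y)=\prod_{i<j}(1-e^{y_j-y_i}).$$

Let $\rho(z)=z-\log(1+z)$, so that $0\le\rho(z)\le z^2$ for $|z|\le1/2$. We call $\psi$ *bounded* if it is measurable and $\psi_-\le\psi_i\le\psi_+$ for positive constants $\psi_\pm$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p$, and $W=\Sigma^{-1/2}S\Sigma^{-1/2}\sim W_p(I,k)$.

Let $o_i$ be the columns of $O$ and $a_i=o_i^t\Sigma^{-1}o_i$. By Muirhead [13, Theorem 3.2.18], the density of $y$ is proportional to

$$w(y)\exp\Big(\tfrac12\sum n_iy_i\Big)F,\qquad F=\int\exp\Big(-\tfrac12\sum l_ia_i\Big)\,dO, \tag{2.1}$$

where $dO$ is Haar measure. Moreover, $E(l_ia_i\mid y)=-2\,\partial\log F/\partial y_i$. Part (a) of the first lemma is a form of the identity of Stein [16] and Haff [8].

**LEMMA 2.1.** *Let $\psi$ and $\psi+\xi$ be bounded.*

(a) *Suppose that $\xi$ is a finite sum of terms $f(y)\omega$, where $\omega$ is a constant vector and $f$ is bounded, measurable and uniformly Lipschitz along lines parallel to $\omega$. Then*

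$$R(\psi+\xi)-R(\psi)=E\Big[\frac{2\operatorname{div}(w\xi)}{w}+\sum_i\Big(n_i-\frac1{\psi_i}\Big)\xi_i+\sum_i\rho\Big(\frac{\xi_i}{\psi_i}\Big)\Big]. \tag{2.2}$$

(b) *Suppose instead that $\xi=0$ on $\{g>A\}$ and that all components of $\psi$ and $\psi+\xi$ are at least $d_1/2$. Then*

$$|R(\psi+\xi)-R(\psi)|\le5kp\,\sup_{i,y}|\xi_i|\;P(g\le A).$$

PROOF. The loss changes by $\sum\xi_il_ia_i-\sum\log(1+\xi_i/\psi_i)$. For (a), integrate by parts against (2.1) along each direction $\omega$. The density vanishes on the boundary of $\mathcal C$ and at infinity, so there are no boundary terms.

For (b), note that $\sum l_ia_i=\operatorname{tr}W$ has mean $kp$ and is independent of $W/\operatorname{tr}W$, hence of $g$. Each logarithm is at most $4k|\xi_i|$ in absolute value. ∎

Let $\bar\phi$ be the nonincreasing least squares fit to $\phi$ with given positive weights, and let $\bar\psi_i=\bar\phi_i/l_i$. We use the following facts (Barlow et al. [1]).

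- The map $\phi\mapsto\bar\phi$ is monotone and positively homogeneous, and it fixes nonincreasing sequences. Hence it preserves the bounds $\psi_\pm$.
- If $\phi_j\le\phi_{j+1}$, then $\bar\phi_j=\bar\phi_{j+1}$.
- If $\min_{i\le j}\phi_i\ge\max_{i>j}\phi_i$, the two parts are fitted separately.

Weights are equal unless we say otherwise. In that case Sheena and Takemura [15] proved that

$$R(\bar\psi,\Sigma)\le R(\psi,\Sigma)\quad\text{for all }\Sigma. \tag{2.3}$$

We now reduce the problem to one dimension. Fix $j<p$ and $x_*\in(0,1)$, and put

$$s=l_j+l_{j+1},\qquad x=(l_j-l_{j+1})/s=\tanh(g_j/2).$$

A *line* is obtained by fixing $s$ and the other eigenvalues. Call it *free* if $l_{j-1}\ge2s$ and $l_{j+2}\le(1-x_*)s/4$, omitting a condition whose index does not exist. A free line contains the whole segment $0<x\le x_*$. The conditional density of $x$ is proportional to $J(x)F(x)$, where

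$$J(x)=x(1-x^2)^{(k-p-1)/2}\prod_{i\ne j,j+1}\Big\{1-\frac{s^2x^2}{(2l_i-s)^2}\Big\}.$$

On the segment, the last product lies between 1 and a positive constant depending only on $p$ and $x_*$.

The integrand of $F$ depends on $x$ only through $\exp\{sx(a_{j+1}-a_j)/4\}$. Interchanging two columns of $O$ preserves Haar measure, so this factor may be replaced by the corresponding hyperbolic cosine. Thus, for every $\Sigma$,

$$F(x)=\sum_{n\ge0}c_nx^{2n}\quad\text{with }c_n\ge0,\qquad E(a_{j+1}-a_j\mid y)=\frac{4F'(x)}{sF(x)}. \tag{2.4}$$

The positivity of the $c_n$ is the information which (2.2) does not use.

For a bounded estimator define, on each free line,

$$B(x)=\frac s4\Big(\frac1{\phi_{j+1}}-\frac1{\phi_j}\Big)=\frac1{2(1-x)\psi_{j+1}}-\frac1{2(1+x)\psi_j},\qquad M(x)=\exp\int_0^xB.$$

A finite sum $\Lambda(G)=\sum_\ell\lambda_\ell G(t_\ell)$, with nodes $t_\ell\in(0,x_*]$, is called a *witness* if $\Lambda(x^{2n})\ge0$ for all $n\ge0$ and $\kappa=-\Lambda(M)>0$ on every free line. Given a witness, a probability density $\nu$ on $(0,x_*)$ and a number $\mu>0$, set

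$$f(x)=-\sum_{t_\ell\le x}\lambda_\ell M(t_\ell)-\kappa\int_0^x\nu,\qquad \Delta=\frac{\mu f}{JM}. \tag{2.5}$$

The *transfer* replaces $(\phi_j,\phi_{j+1})$ by $(\phi_j+s\Delta/4,\ \phi_{j+1}-s\Delta/4)$ when the line is free and $x<x_*$. It changes nothing else.

**LEMMA 2.2.** *Let $Q=\{2(1-x_*)^2\psi_-^2\}^{-1}$. Suppose that on every free line, for $0<x<x_*$,*

$$Q\Delta^2\le\tfrac14,\qquad 2Q\mu f^2\le\kappa\nu JM. \tag{2.6}$$

*Then, for every $\Sigma$, the transfer lowers the risk by at least*

$$E\Big[\frac{\mu\kappa\nu}{2JM};\ \text{the line is free},\ x<x_*\Big].$$

PROOF. The relative changes in $\phi_j$ and $\phi_{j+1}$ are

$$z_1=\frac{\Delta}{2(1+x)\psi_j},\qquad z_2=-\frac{\Delta}{2(1-x)\psi_{j+1}}.$$

They satisfy $z_1+z_2=-B\Delta$ and $z_1^2+z_2^2\le Q\Delta^2\le1/4$. By (2.4), the expected loss given $y$ falls by

$$\Delta F'/F+\log(1+z_1)+\log(1+z_2)\ge\Delta(F'/F-B)-Q\Delta^2.$$

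Since $f(0)=f(x_*)=0$, integration by parts gives

$$\int_0^{x_*}\Delta\Big(\frac{F'}F-B\Big)JF\,dx=\mu\int_0^{x_*}f\,\Big(\frac FM\Big)'dx=\mu\Lambda(F)+\int_0^{x_*}\frac{\mu\kappa\nu}{JM}\,JF\,dx.$$

Here $\Lambda(F)\ge0$ by (2.4), while $Q\Delta^2\le\mu\kappa\nu/(2JM)$ by (2.6). It remains to integrate over the free lines. ∎

We say that $\psi$ *pools* if it is bounded and there is $x_1\in(0,1)$ such that, for each $j$, we have $\phi_j\le\phi_{j+1}$ whenever $\tanh(g_j/2)\le x_1$. For an order-preserving estimator this means that close sample eigenvalues receive equal estimates. No smoothness is assumed.

**THEOREM 2.1.** *Let $k\ge p\ge2$ and $A>0$, and suppose that $\psi$ pools. Let $\psi'$ be the average over $j$ of the transfers specified below. Then $\psi'$ has the same trace as $\psi$, and there are $c,c'>0$ such that, for all $\Sigma$,*

$$R(\psi,\Sigma)-R(\psi',\Sigma)\ge c\,P_\Sigma(g\le A)\ge c'\max_j(\sigma_{j+1}/\sigma_j)^{k/2}. \tag{2.7}$$

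*The same holds for the order-preserving estimator obtained by isotonizing $\psi'$.*

PROOF. On a free line, $M$ is nonincreasing on $[0,x_1]$, and

$$2^{-1/(2\psi_-)}(1-x)^{-1/(2\psi_+)}\le M(x)\le(1-x)^{-1/(2\psi_-)}. \tag{2.8}$$

Choose $x_2\in(x_1,1)$ at which the left side is at least 2. Then choose $x_*\in(x_2,1)$ with $x_*\ge\tanh(A/2)$. Put

$$\varepsilon=\tfrac12(1-x_*)^{1/(2\psi_-)},\qquad \gamma=\frac{\log(x_*/x_1)}{\log(x_*/x_2)}>1,$$

and define

$$\Lambda(G)=\tfrac43\varepsilon^{1-\gamma}\{G(x_1)-G(x_1/2)\}+G(x_1)-G(x_2)+\varepsilon G(x_*). \tag{2.9}$$

Then $\Lambda(1)=\varepsilon$. For $n\ge1$ and $z=(x_2/x_*)^{2n}$,

$$x_*^{-2n}\Lambda(x^{2n})\ge\varepsilon^{1-\gamma}z^\gamma-z+\varepsilon\ge0,$$

as one sees by treating $z\le\varepsilon$ and $z>\varepsilon$ separately. Also $\Lambda(M)\le0+1-2+\frac12$. So $\Lambda$ is a witness, with $\kappa\ge1/2$.

Take $\nu(x)=2x/x_*^2$, so that $\kappa\nu\ge x$. The formula for $J$ and the bounds (2.8) give constants $c_1,C_1>0$, common to all free lines, such that

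$$|f|\le C_1x^2,\qquad c_1x\le JM\le C_1x.$$

Thus (2.6) holds with

$$\mu=\min\{c_1/(2QC_1^2),\ c_1/(2\sqrt Q\,C_1)\}.$$

By Lemma 2.2 the $j$-th transfer gains at least $\{\mu/(2C_1)\}P(\text{free},\ x<x_*)$.

To remove the restriction to free lines, let $e^T=4/(1-x_*)$. Subtract $T$ from $y_j$ and $y_{j+1}$, and $2T$ from all later coordinates. This translation preserves $x$ and makes the line free. It does not decrease $w$ or $F$, and $\sum n_i=kp$. Hence, by (2.1),

$$P(\text{free},\ x<x_*)\ge e^{-kpT}P(x<x_*)\ge e^{-kpT}P(g_j\le A).$$

The loss is convex, so averaging over $j$ proves the first inequality in (2.7).

For the second, obtain $\Sigma'$ from $\Sigma$ by lowering $\sigma_j$ to $\sigma_{j+1}$. The Wishart density under $\Sigma$ is at least $(\sigma_{j+1}/\sigma_j)^{k/2}$ times that under $\Sigma'$. Under $\Sigma'$, the ratio $l_j/l_{j+1}$ is at most the condition number of $W$. This is below $e^A$ with a fixed positive probability. The last assertion follows from (2.3). ∎

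Stein's estimator [16] is $\phi_i=l_i/\alpha_i$, where

$$\alpha_i=k-p+1+2\sum_{j\ne i}\frac{l_i}{l_i-l_j}.$$

In its isotonized form, $(1/\phi_i)$ is the nondecreasing fit to $(\alpha_i/l_i)$ with weights $l_i$. A pooled block thus receives the value $\sum l_i/\sum\alpha_i$; see Lin and Perlman [12] and Haff [8].

**COROLLARY 2.1.** *Theorem 2.1 applies to $d$, to every $\psi^m$ satisfying (1.4), to their isotonic regressions with any positive weights, and to Stein's isotonized estimator.*

PROOF. We have $d_j<d_{j+1}$, $\eta_j^m\le\eta_{j+1}^m$ and $|\eta_i^m|\le d_1/2$. So $d$ and $\psi^m$ pool, and hence so do their isotonic regressions.

For Stein's estimator, $\sum_{i\le j}\alpha_i=\sum_{i\le j}n_i+E_j$, where $E_0=E_p=0$ and, for $0<j<p$,

$$\frac2{e^{g_j}-1}\le E_j=2\sum_{i\le j<n}\frac{l_n}{l_i-l_n}\le\frac{p^2}{e^{g_j}-1}.$$

The fitted values are

$$\frac1{\phi_i}=\max_{u\le i}\,\min_{v\ge i}\frac{\alpha_u+\dots+\alpha_v}{l_u+\dots+l_v}.$$

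Put $e^G=1+2p^2$. Let $u_0,\dots,v_0$ be the maximal run of indices containing $i$ whose internal gaps are below $G$. Then $E_{u_0-1}\le1/2$ and $E_{v_0}\le1/2$. Taking $u=u_0$ for a lower bound and $v=v_0$ for an upper bound gives

$$(2pe^{pG})^{-1}\le l_i/\phi_i\le kp+1.$$

So the estimator is bounded. If $\phi_j\ne\phi_{j+1}$, a block ends at $j$, and therefore

$$E_j\le\sum_{i\le j}\alpha_i=\sum_{i\le j}l_i/\phi_i\le p(kp+1).$$

This keeps $g_j$ away from zero. ∎

*Remark 2.1.* Theorem 2.1 cannot be obtained by making the integrand of (2.2) nonpositive. Take $p=2$ and Stein's isotonized estimator. Then $n_1-1/\psi_1=-(n_2-1/\psi_2)$ is a bounded function of $g$ of order $e^{-g}$. Hence $n_i-1/\psi_i=2\partial_i\log H$, with $H$ bounded away from zero and infinity.

Suppose the integrand is nonpositive. Multiply it by $Hwu^2$, integrate by parts and apply the Cauchy–Schwarz inequality. This gives $\int_{\mathcal C}|\xi|^2u^2w\le C\int|\nabla u|^2$ for all $u\in C_c^\infty(\mathbb R^2)$. In the plane, the right side can be made arbitrarily small with $u=1$ on any given disc. Thus $\xi=0$ almost everywhere.

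## 3. Derivation of an estimator dominating every trimming point

Fix $p\ge3$ and $0<\delta<1$. Choose $A$, depending only on $p$, so large that $\tanh(A/2)>1-2^{-2p-1}$ and

$$w^{-2}\le1.005,\qquad \sum_{i<j}\frac{y_i-y_j}{e^{y_i-y_j}-1}\le0.01\qquad\text{on }\{g>A\}. \tag{3.1}$$

In particular $e^A>6p$, and so $\bar d=d$ on $\{g>A\}$. In this section $c$ and $C$ denote positive constants depending only on $p$ and $\delta$. Put

$$r=k^{-1/2-\delta/4},\qquad \Pi=P_\Sigma(g\le r)+r^2P_\Sigma(g\le A).$$

We need a version of Theorem 2.1 which is uniform in $k$. It comes from a witness of high order.

**LEMMA 3.1.** *For every $k\ge p$ there is an estimator $\psi^\circ$, depending only on the gaps and equal to $d$ on $\{g>A\}$, such that $\psi_i^\circ\ge d_1/2$, $|\psi^\circ-d|\le Ck^{-2}$ and*

$$R(\bar d,\Sigma)-R(\psi^\circ,\Sigma)\ge ck^{-2}\Pi\quad\text{for all }\Sigma. \tag{3.2}$$

PROOF. Any finite set of values of $k$ is covered by Theorem 2.1, applied to $\bar d$ with

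$$\psi_-=d_1,\quad \psi_+=d_p,\quad x_1=1/n_1,\quad x_2=1-2^{-2p-1},\quad x_*=\tanh(A/2).$$

So assume that $k$ is large. Keep this $x_*$ and fix $j$. Note that $|\bar d-d|\le Ck^{-2}$.

On the segment of a free line, $l_{j-1}/l_j$ and $l_{j+1}/l_{j+2}$ are at least $2\ge d_p/d_1$. So the pair $j,j+1$ is fitted separately, and it is tied exactly when $x\le x_0=1/(n_j-1)$. Thus $M=1$ on $[0,x_0]$, and for $x\ge x_0$,

$$M(x)=M_0(x)/M_0(x_0),\qquad M_0(x)=(1-x)(1-x^2)^{-n_j/2}.$$

We have $M_0(x_0)\to1$, and $cx\le JM\le Cx$ uniformly in $k$.

Fix an odd integer $N>2/\delta$ and define

$$\Lambda(G)=\sum_{\ell=0}^N(-1)^{N-\ell}\binom N\ell G\big(r\sqrt{1+\ell}\big). \tag{3.3}$$

For large $k$ the nodes lie in $(x_0,x_*)$. For smooth $G$, this $N$-th difference equals the $N$-th derivative of $v\mapsto G(r\sqrt v)$ at some point of $[1,N+1]$. Therefore $\Lambda(x^{2n})\ge0$. Since $N$ is odd, we also have $\Lambda(x)=c_Nr$ with $c_N>0$.

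Write $M_0(r\sqrt v)=H(v)-r\sqrt v\,H(v)$, where $H(v)=(1-r^2v)^{-n_j/2}$. On $[1,N+1]$,

$$H=1+o(1),\qquad H^{(N)}=O\{(kr^2)^N\}=o(r).$$

Hence $\Lambda$ is a witness, with $\kappa=(c_N+o(1))r$.

Take $\nu$ proportional to $x\{1+r(r+x)^{-3}\}$. Its normalizing constant lies between $c$ and $C$. From (2.5),

$$|f(x)|\le\begin{cases}Cx^2/r,&x<r,\\ C,&r\le x<r\sqrt{N+1},\\ Cr,&x\ge r\sqrt{N+1}.\end{cases}$$

In all three ranges $f^2\le Cx^2r(r+x)^{-3}$. Since $Q\le Ck^2$, the second condition of (2.6) holds with $\mu=crk^{-2}$ for a small $c$. Then $|\Delta|\le Ck^{-2}$, which gives the first condition. By Lemma 2.2 the transfer gains at least

$$c_1k^{-2}E[U_j;\ \text{free}],\qquad U_j=I\{g_j\le r\}+r^2I\{g_j\le A\}, \tag{3.4}$$

where $c_1=c_1(p,\delta)>0$. The resulting estimator $\psi$ satisfies $|\psi-d|\le Ck^{-2}$, and hence $|n_i-1/\psi_i|\le C$.

The translation used in Theorem 2.1 is too costly here, so we reach the other lines by means of (2.2). Let $v$ be the minimum of those of $g_{j-1},g_{j+1}$ which exist, and let $e^T=4/(1-x_*)$. The line is free when $v\ge T$. Let $\omega_i$ equal $1$ for $i<j$, $0$ for $i=j,j+1$, and $-1$ for $i>j+1$. Along $\omega$, the function $U_j$ is constant, $v$ grows at unit rate, and $w$ increases. Add to $\psi$ the vector

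$$\xi=-\varepsilon k^{-2}U_j\,\varphi(v)\,\omega,\qquad \varphi(v)=e^{K\min(v,T)}.$$

The integrand of (2.2) is at most

$$\varepsilon k^{-2}U_j\{-2\varphi'(v)+C_2\varphi(v)+C_2\varepsilon\varphi(v)^2\},$$

where $C_2$ does not depend on $K$ or $\varepsilon$. Take $2K=C_2+2$, and then take $\varepsilon$ small. The bound is at most $-\varepsilon k^{-2}U_j$ on $\{v<T\}$, and at most $c_1k^{-2}U_j/2$ on $\{v\ge T\}$. Together with (3.4), this gives a total gain of at least $ck^{-2}EU_j$. The average of these estimators over $j$ is the required $\psi^\circ$. ∎

Now let $D=C_3k^{1+\delta/2}=C_3r^{-2}$, where $C_3\ge1$ will be chosen large. Define

$$h_j=\frac1{D+g_j}\quad(0<j<p),\qquad h_0=h_p=0,\qquad \eta_i=2d_i^2(h_i-h_{i-1}),$$

and

$$\psi^*=\psi^\circ+\chi\,\eta/w,\qquad \chi=\min\{1,(g-A+1)_+\}. \tag{3.5}$$

The vector $\eta$ is a rescaled logarithmic gradient of $\prod(D+g_j)^{1/2}$. Square roots of distances are used in the same way in Hardy inequalities; compare [9].

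**THEOREM 3.1.** *Let $p\ge3$ and $0<\delta<1$. There are $C_3$ and $C_0$, depending only on $p$ and $\delta$, with the following property. For every $k\ge p$, the isotonic regression of $\psi^*$ has strictly smaller risk, at every $\Sigma$, than $\bar d$ and than every $\psi^m$ and $\bar\psi^m$ satisfying (1.4) and*

$$b\ge C_0k^{2+\delta}.$$

*This estimator is scale equivariant and does not depend on $m$, $\tau$ or $b$.*

PROOF. By (2.3) it is enough to compare $\psi^*$ with $\bar d$ and $\bar\psi^m$. Take $C_0=25p^3C_3^2$, so that $b\ge25p^3D^2$. The constants $c,C$ below do not depend on $C_3$. Put

$$V=2\sum_id_i^2(h_i+h_{i-1})^2.$$

We first bound the risk of $\psi^*$ from above. On $\{g>A\}$, the integrand of (2.2) for $\psi=\psi^\circ$ and $\xi=\chi\eta/w$ is

$$-\frac4w\sum d_i^2(h_i^2+h_{i-1}^2)+\sum\rho\Big(\frac{2d_i(h_i-h_{i-1})}{w}\Big).$$

By (3.1), the second sum is at most $2.02\sum d_i^2(h_i-h_{i-1})^2$ once $C_3$ is large. Since $w\le1$, the whole expression is at most $-0.99V$.

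On $\{g\le A\}$ the integrand is at most $Ck^{-2}/D$. Indeed, $w\ge c$ where $\chi>0$, and $|n_i-1/\psi_i^\circ|\le C$. As $P(g\le A)\le r^{-2}\Pi$, Lemma 3.1 gives

$$R(\bar d)-R(\psi^*)\ge0.99\,E[V;\,g>A]+(c-C/C_3)k^{-2}\Pi. \tag{3.6}$$

We next bound the gain of a trimmed estimator. We have $|\eta^m|\le Ck^{-2}b^{-1/2}$. Isotonic regression is monotone and homogeneous, so $\bar\psi^m-\bar d-\eta^m$ satisfies a bound of the same form.

This difference vanishes unless $d$ or $\psi^m$ violates the order. A violation requires both $g\le C/k$ and $g\le\log(6p)<A$. Its probability is at most $C\Pi$, because $C/k\le r$ for all but finitely many $k$. By Lemma 2.1(b),

$$|R(\bar\psi^m)-R(\bar d+\eta^m)|\le Ck^{-1}b^{-1/2}\Pi\le(C/C_3)k^{-2}\Pi. \tag{3.7}$$

Let $q=|Z|^2$. As in [6], $\operatorname{div}Z=m$ and $Z\cdot\nabla q=2q$ almost everywhere. Consequently

$$-\frac{2\operatorname{div}(w\eta^m)}w=\frac{2\tau\{(m-2)q+mb\}}{(b+q)^2}+\frac{2\tau}{b+q}\sum_{i<j}\frac{Z_i-Z_j}{e^{y_i-y_j}-1}, \tag{3.8}$$

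where $0\le Z_i-Z_j\le y_i-y_j$. Apply (2.2) with $\psi=\bar d$ and $\xi=\eta^m$, and discard the nonnegative terms in $\rho$. On $\{g\le A\}$, the integrand for $R(\bar d)-R(\bar d+\eta^m)$ is at most $Ck^{-2}b^{-1/2}$. On $\{g>A\}$, by (1.4), (3.1) and $m\le3(m-2)$, it is at most

$$1.01\cdot\frac{24}5(m-2)^2d_1^2\,\frac{q+3b}{(q+b)^2}. \tag{3.9}$$

We claim that (3.9) is at most $0.96V$. For $2\le n\le m$, the interval $[-|y|_{(n)},|y|_{(n)}]$ contains $n$ consecutive coordinates of $y$. By convexity,

$$\sum_jh_j^2\ge\frac{(n-1)^3}{\{(n-1)D+2|y|_{(n)}\}^2}\ge\frac{(n-1)^3}{6|y|_{(n)}^2+3p^2D^2}.$$

Clear the denominator and sum over $n$. This gives

$$(6q+3p^3D^2)\sum_jh_j^2\ge\frac{m^2(m-1)^2}4\ge9(m-2)^2,$$

where the last step is equivalent to $(m-3)(m-4)\ge0$. Since $V\ge4d_1^2\sum h_j^2$,

$$V\ge\frac{6(m-2)^2d_1^2}{q+b/50}.$$

Finally,

$$\frac{(q+3b)(q+b/50)}{(q+b)^2}\le\frac98+\frac3{50}=1.185,$$

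and $1.01\times0.8\times1.185<0.96$. This proves the claim.

Combining the claim with (3.7), we obtain

$$R(\bar d)-R(\bar\psi^m)\le0.96\,E[V;\,g>A]+(C/C_3)k^{-2}\Pi.$$

Subtract this from (3.6) and take $C_3$ large. Then

$$R(\bar\psi^m)-R(\psi^*)\ge0.03\,E[V;\,g>A]+ck^{-2}\Pi>0.$$

The comparison with $\bar d$ follows from (3.6) itself. Scale equivariance holds because $\psi^*$ depends only on the gaps. ∎

*Remark 3.1.* The estimators (1.3) shrink the $y_i$ toward zero, so they depend on the unit of measurement. The new estimator does not. It therefore also dominates the estimators in Theorem 3.1 when they are computed in any other common unit.

## 4. Limits to an adaptive choice of trimming point

We now show that a condition such as $b\ge ck^2$ cannot be avoided. Let $u\ge0$ belong to $C_c^\infty(\mathbb R^p)$, with $\int_{\mathcal C}u^2=1$. It need not vanish on the boundary of $\mathcal C$. Let $\theta$ be the vector of ordered log-eigenvalues of $k\Sigma$, and put $u_t(\theta)=u(\theta/t)$. Let $\pi_t$ be the orthogonally invariant prior under which $\theta$ has density proportional to $w(\theta)u_t(\theta)^2$ on $\mathcal C$.

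The next lemma bounds a Bayes risk by a Dirichlet integral, in the manner of Brown [2] and Levit [11].

**LEMMA 4.1.** *Fix $p$ and $u$, and let $t\to\infty$ and $k/t\to\infty$. For any sequence of estimators $\hat\Sigma$, equivariant or not,*

$$\limsup k^2t^2\int\{R(d,\Sigma)-R(\hat\Sigma,\Sigma)\}\,d\pi_t\le8\int_{\mathcal C}|\nabla u|^2. \tag{4.1}$$

PROOF. Expectations refer to the joint law of $(\Sigma,S)$. Write the marginal density of $y$ as $w\Phi$. The Bayes rule $\{E(\Sigma^{-1}\mid S)\}^{-1}$ is equivariant. By (2.1) it has

$$1/\psi_i=E(l_ia_i\mid y)=n_i-2\partial_i\log\Phi.$$

The integral on the left of (4.1) is therefore at most

$$E\sum_i\rho(z_i),\qquad z_i=-2d_i\,\partial_i\log\Phi=d_iE(l_ia_i\mid y)-1. \tag{4.2}$$

To compute $\Phi$, put $\beta_i=(p+1-2i)/2$. In spectral coordinates, the invariant measure $(\det\Sigma)^{-(p+1)/2}d\Sigma$ has radial part proportional to $w(\theta)e^{\beta\cdot\theta}d\theta$. Relative to this measure, the prior has density proportional to $e^{-\beta\cdot\theta}u_t^2$, and the normalized likelihood is the density of $S^{1/2}W^{-1}S^{1/2}$ with $S$ held fixed. Hence

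$$\Phi(y)\propto E_W\big[e^{\beta\cdot(y-\theta)}u_t(\theta)^2\big],$$

where $\theta=\theta(y,W)$ consists of the log-eigenvalues of $k\operatorname{diag}(l_i^{1/2})W^{-1}\operatorname{diag}(l_i^{1/2})$.

First-order perturbation of eigenvalues gives

$$\partial\theta_j/\partial y_i=\Omega_{ij}:=(o_i^tv_j)^2,$$

where the $v_j$ are the unit eigenvectors of $\Sigma$. These derivatives are bounded and $u_t$ has compact support, so we may differentiate under the expectation. Thus

$$\nabla\log\Phi=E(X\mid y),\qquad X=(I-\Omega)\beta+2\Omega\nabla\log u_t(\theta). \tag{4.3}$$

The matrix $\Omega$ is doubly stochastic, and hence a contraction.

We show that the first term of $X$ is negligible. Let $\epsilon=\|W/k-I\|$ in operator norm, and let $\gamma=\min\{1,g(\theta)\}$. Suppose that $\epsilon\le\gamma/4$. Then $|y_i-\theta_i|\le\gamma/2$ and $k\Sigma\le2S$. Therefore

$$|l_i-e^{\theta_j}|\,|o_i^tv_j|=|o_i^t(S-k\Sigma)v_j|\le\epsilon\,(2l_ie^{\theta_j})^{1/2}.$$

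For $i\ne j$ this gives $\Omega_{ij}\le2\epsilon^2/(y_i-\theta_j)^2\le8\epsilon^2/\gamma^2$. Since $\Omega_{ij}\le1$ always, in every case

$$\|I-\Omega\|\le C\min\{1,\epsilon^2/\gamma^2\}.$$

Now $\epsilon$ is independent of $\Sigma$, and $E\epsilon^4\le Ck^{-2}$. Under $\pi_t$, the density of each gap of $\theta$ at a point $v$ is at most $Cv/t$, because $w$ is at most that gap. It follows that

$$E\|I-\Omega\|^2\le\frac C{k^2}+\frac Ct\int_0^1\min\{1,k^{-2}v^{-4}\}\,v\,dv\le C\Big(\frac1{k^2}+\frac1{kt}\Big)=o(t^{-2}).$$

A nonnegative function in $C_c^\infty$ satisfies $|\nabla u|^2\le Cu$, so $E|\nabla\log u_t|^4\le Ct^{-4}$. Also $w(tx)\to1$ on $\mathcal C$. Hence

$$E|X|^2\le t^{-2}\Big\{4\int_{\mathcal C}|\nabla u|^2+o(1)\Big\},\qquad E|X|^4\le Ct^{-2}. \tag{4.4}$$

Fix $a\in(0,1)$. For $z\ge-a$ we have $\rho(z)\le z^2/\{2(1-a)\}$. By (4.3) and (4.4),

$$P(z_i<-a)\le C_ak^{-4}t^{-2}.$$

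The number $l_ia_i$ lies between the extreme eigenvalues of $W$. So Jensen's inequality bounds $\rho(z_i)$ by $E\{L(d_iS,\Sigma)\mid y\}$. By Bartlett's decomposition, the fourth moment of this loss is bounded in $k$. Hölder's inequality now gives

$$E[\rho(z_i);\,z_i<-a]\le C_ak^{-3}t^{-3/2}=o(k^{-2}t^{-2}).$$

Thus (4.2) is at most $2d_p^2(1-a)^{-1}E|X|^2+o(k^{-2}t^{-2})$. Use (4.4) and let $a\to0$. ∎

**THEOREM 4.1.** *Let $\psi^m$, $3\le m\le p$, have constants $\tau_m=\vartheta(m-2)d_1^2$ and $b_m$ satisfying (1.4). Assume either*

(i) *$\vartheta=2$ and $p\ge4$, or*

(ii) *$\vartheta=6/5$ and $p$ is sufficiently large.*

*There are $c_0>0$ and $k_0$, depending only on $p$, such that if $k\ge k_0$ and $\max_mb_m\le c_0k^2$, then every estimator $\hat\Sigma$ satisfies*

$$R(\hat\Sigma,\Sigma)>\min_mR(\psi^m,\Sigma)\quad\text{for some }\Sigma.$$

*The same is true with $\bar\psi^m$ in place of $\psi^m$.*

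PROOF. By (2.3) it suffices to treat $\psi^m$. If the assertion fails, the benchmark is met along a sequence with $k\to\infty$ and $\max b_m/k^2\to0$. Choose $t\to\infty$ such that $t/k\to0$ and $\max b_m/t^2\to0$.

By (2.2) and (3.8), $R(d)-R(\psi^m)\ge EG_m(y)$, where

$$G_m=\frac{2\tau_m\{(m-2)q+mb_m\}}{(b_m+q)^2}-\sum_i\rho(\eta_i^m/d_i).$$

Since $\rho(z)\le z^2$ for $|z|\le1/2$,

$$G_m\ge\frac{(2\vartheta-\vartheta^2)(m-2)^2d_1^2}{b_m+q}\ge0.$$

Let $q_m(x)=\sum_i\min\{|x_i|,|x|_{(m)}\}^2$. If $\theta=tx$ with $x\in\mathcal C$, then $y/t\to x$ in probability. Consequently, in probability,

$$k^2t^2G_m(y)\to V_m(x):=\Big(2\vartheta-\frac{\vartheta^2}2\Big)\frac{(m-2)^2}{q_m(x)}.$$

Apply Fatou's lemma, first at fixed $x$ and then under the prior. With Lemma 4.1 this gives

$$\int u^2\max_mV_m\le8\int|\nabla u|^2 \tag{4.5}$$

over $\mathcal C$, for every nonnegative $u\in C_c^\infty(\mathbb R^p)$. The $V_m$ are symmetric functions, so summing over the permutations of $\mathcal C$ gives (4.5) over $\mathbb R^p$.

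In case (i), $V_p=2(p-2)^2/|x|^2$, while $V_{p-1}$ tends to infinity near the coordinate axes. So the spherical mean of $|x|^2\max_mV_m$ exceeds $2(p-2)^2$. For radial $u$, (4.5) is then Hardy's inequality with a constant larger than $(p-2)^2/4$. This is impossible, because that constant is sharp among nonnegative radial functions.

In case (ii), approximation and Fatou's lemma extend (4.5) to $u^2=2^{-p}\exp(-\sum|x_i|)$. The right side then equals $2p$. Under this density the $|x_i|$ are independent standard exponential variables, and $q_m\le p|x|_{(m)}^2$.

As $p\to\infty$, $p|x|_{(3)}$ converges in law to a gamma variable $\Gamma$ of shape 3. For $m=[\sqrt p]$, the ratio $p|x|_{(m)}/(m-2)$ tends to 1 in probability. So the left side of (4.5), divided by $p$, has lower limit at least

$$\frac{42}{25}\,E\max\{1,\Gamma^{-2}\}=\frac{42}{25}\Big(\frac12+\frac2e\Big)>2.07.$$

This contradicts (4.5) for large $p$. ∎

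*Remark 4.1.* Case (i) uses the James–Stein value of $\tau$, which maximizes $V_m$. Case (ii) includes the formulas $\tau=6(m-2)d_1^2/5$ and $b=5.8(m-2)^2d_1^2$ used in [6], although it makes no claim for the dimensions tabulated there.

*Remark 4.2.* Fix $p\ge4$. Let $b_*(k)$ be the infimum of the numbers $b_0$ for which one estimator dominates all the estimators (1.3)–(1.4) with $b\ge b_0$. Theorems 3.1 and 4.1 show that $\log b_*(k)/\log k\to2$. We have not determined the behavior of $b_*(k)/k^2$ more precisely.
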